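# Memory bounds for lazy-list and comparison-based enumeration of instantiations in Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Srinivas and Nayak list the instantiations of a Bayesian network from most to least probable by lazily merging and multiplying sorted lists. In this paper we determine how far the memory of this approach can be reduced. Suppose a network has $n$ variables and $K$ instantiations. Let $b$ be the largest number such that two sets of variables, each with at least $b$ joint states, share no table, and let $\mu=K/b$. A lazy-list algorithm that holds $4\mu$ list elements attains logarithmic delay after a setup phase. We prove two lower bounds, each valid for every network structure. First, every fixed arrangement of lazy merges and products has expected peak memory at least $\mu/(66n^{3/2})$ on random probability tables. Second, consider any algorithm that only multiplies and compares values and is correct for every monotone multiplication. Its memory times its worst-case delay is $\Omega(\mu/(n2^n))$, even with randomization and unlimited precomputation. In these models, the fringe of Srinivas and Nayak is essentially optimal for three lists but not for four. Moreover, trees can need more than $\sqrt K$ times any fixed polynomial in the network size.

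## 1 INTRODUCTION

Diagnosis systems, taggers and decoders often examine the explanations offered by a probabilistic model one after another, starting with the most probable. When many explanations are rejected, two costs matter. One is the *delay* before the next explanation appears. The other is the *memory* in which the enumerator keeps its place.

Srinivas and Nayak [1996] describe the sorted list of all instantiations using three operations on sorted lists: scaling, merging, and a product $\otimes$. They evaluate these operations on demand. The lazy product $\otimes_z$ maintains a *fringe*, the set of remaining combinations that no other remaining combination dominates. They bound the fringe of an $n$-fold product by $nk$ after $k$ outputs, and observe that their resulting time bound is loose.

Later work has made the delay logarithmic in $k$. The memory guarantees for general structures are still linear in $k$ [Deep and Koutris, 2021; Tziavelis *et al.*, 2022]. Over a complete run, this is no better than storing all $K$ instantiations. For independent binary variables, about $\sqrt K$ cells suffice [Schroeppel and Shamir, 1981]. One may therefore ask how much a better arrangement of the list operations could save, and how the answer depends on the network.

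In this paper we show that the answer is given by one structural parameter $\mu$. Section 2 defines it and gives an algorithm that holds $O(\mu)$ list elements. Our main results are two lower bounds.

Section 3 treats ordinary probabilities and *list programs*, which are arbitrary circuits of the three lazy operations. On random tables, no fixed list program improves on $\mu$ by more than a factor $O(n^{3/2})$, whatever its delay.

Section 4 drops all assumptions about data structures. It assumes instead that the algorithm, like that of Srinivas and Nayak, relies only on multiplication being commutative, associative and monotone. For a fixed number of variables and logarithmic worst-case delay, $\mu$ is again optimal up to logarithmic factors. Neither bound covers an arbitrary algorithm that exploits further arithmetic of the reals.

Sections 5 and 6 evaluate $\mu$. When every variable has $d\ge2$ states, the results are as follows.

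| Structure | $\log_d\mu$ |
|---|---|
| No arcs | $\lceil n/2\rceil$ |
| Chain | $\lfloor n/2\rfloor+1$ |
| Complete ternary tree | $n/2+\Theta(\log n)$ |
| Ramanujan graph of degree $\Delta$ | at least $(1-2/\sqrt\Delta)\,n$ |

Section 7 discusses related work, and Section 8 lists what remains open.

## 2 ENUMERATING WITH A SINGLE SPLIT

### 2.1 WHAT IS A SPLIT?

A *structure* is a directed acyclic graph on variables $X_1,\dots,X_n$, where $X_i$ has $d_i\ge1$ states. The *family* of $X_i$ consists of $X_i$ and its parents. Table $i$ has one *entry* for each joint state of this family. Let $N$ be the total number of entries, and let $K=\prod_i d_i$.

We regard the entries as distinct symbols to which the tables give values. A *term* is a multiset of entries, written as a product. An instantiation is identified with the term formed by the $n$ entries that it selects.

For a set $A$ of variables, let $\|A\|$ be its number of joint states, with $\|\emptyset\|=1$. A *split* is a partition $(A,B,C)$ of the variables such that no family meets both $A$ and $B$. Parts may be empty. Equivalently, $C$ separates $A$ from $B$ in the moral graph. Define

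$$b=\max_{(A,B,C)}\min(\|A\|,\|B\|),\qquad \mu=\frac Kb=\min_{(A,B,C)}\|C\|\max(\|A\|,\|B\|).$$

Since $1\le b^2\le K$, we have $\sqrt K\le\mu\le K$.

Both lower bounds use $b$ in the same way. Let $T$ be a set of tables and $\bar T$ its complement. For an instantiation $u$, let $V(u,T)$ be the set of instantiations $v\neq u$ that select the same entry as $u$ in every table of $\bar T$.

Let $A$ consist of the variables that occur only in tables of $T$, and $B$ of those that occur only in tables of $\bar T$. These sets are disjoint, and no family meets both. The members of $V(u,T)$ differ from $u$ only on $A$, and the members of $V(u,\bar T)$ only on $B$. This proves the following.

**Lemma 1.** *For every $u$ and $T$, one of $V(u,T)$ and $V(u,\bar T)$ has fewer than $b$ members. Moreover, a member of the first set and a member of the second never differ from $u$ on the same variable.*

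### 2.2 THE ALGORITHM

Fix a split that attains $\mu$. Call a table *left* if its family meets $A$, and *right* otherwise. Once $C$ is fixed, the left entries depend only on $A$ and the right entries only on $B$. Figure 1 therefore conditions on $C$ and applies the two-list method of Schroeppel and Shamir. If one side has no tables, its list is omitted.

---

**begin Enumerate-by-split**$(A,B,C)$

1. For each joint state $c$ of $C$:

   (a) Store the sorted list $L_c$ of the $\|A\|$ products of left entries consistent with $c$.

   (b) Store the sorted list $R_c$ of the $\|B\|$ products of right entries consistent with $c$.

2. Return the lazy merge, over all $c$, of the lists $L_c\otimes_z R_c$.

**end Enumerate-by-split**

Figure 1: Enumeration with one split.

---

The stored lists have at most $2\mu$ elements in all. The fringe of $L_c\otimes_zR_c$ has at most one element in each row, so these fringes contain at most $\mu$ elements together. The merge keeps at most $\|C\|\le\mu$ more.

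We keep each fringe, and the candidates of the merge, in a heap. Domination tests take constant time. If $e_i$ elements of row $i$ have been returned, then position $(i,e_i+1)$, when it exists, is in the fringe exactly if $i=1$ or $e_{i-1}>e_i$. An output affects this test in only two rows. We obtain the following.

**Theorem 1.** *Given an optimal split, and after $O(\mu(n+\log K))$ setup operations, the instantiations can be listed in order with $O(n+\log K)$ operations each, while holding at most $4\mu$ list elements. Here a table lookup, multiplication, comparison or index operation has unit cost.*

## 3 A LOWER BOUND FOR LAZY LISTS

### 3.1 WHAT DOES A LIST PROGRAM HOLD?

A *list program* is a finite acyclic circuit in which every gate has a path to one output gate. Each gate has a set of *elements*, and each element has a term.

- A *leaf* has one element, whose term is fixed and nonempty.
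- A *merge* gate has one element for each element of each of its inputs. The term is unchanged.
- A *product* gate has one element for each choice of one element from every input. The terms are multiplied.

The input elements from which an element is built are its *components*. Taking components repeatedly gives the *tree* of the element. We require the terms at the output gate to be exactly the instantiations, each occurring once.

Gates may have any positive number of inputs, and lists may be shared or duplicated. Scaling is a product with a leaf, and conditioning is a merge. Thus the message passing algorithm of Srinivas and Nayak is a list program for every choice of root, and so is Figure 1.

Once the tables have values, write $\ell(x)$ for the natural logarithm of the value of the term of $x$. Each gate lists its elements in nonincreasing order of $\ell$. A *predecessor* of an element is obtained by replacing one component with the element just before it in the same input list. Ties may be broken in any way that puts each element after its predecessors.

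Between two requests to the output gate, every gate has *returned* some prefix of its list. Its *fringe* consists of the unreturned elements all of whose predecessors have been returned. For a product gate this is the fringe of Srinivas and Nayak. For a merge gate it consists of the current heads of the inputs.

Call an element *formed* if it has been returned or is in the fringe. Evaluation may follow any schedule, including running ahead, that respects one rule:

> (R) The components of a formed element have been returned by their gates.

An element is *held* if it is in a fringe, or if it has been returned and is a component of an element not yet formed. The *memory* is the number of held elements. In other words, we assume perfect garbage collection and charge only for fringes and for list cells that will be read again.

### 3.2 CHARGING INSTANTIATIONS TO HELD ELEMENTS

Fix $\delta>0$ and a real number $\theta$. The *band* is the set of instantiations $u$ with $\theta-\delta\le\ell(u)\le\theta$. Stop the program when it has output exactly the instantiations with $\ell>\theta$.

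A *companion* of an element $x$ is a different element $x'$ of the same gate with $\ell(x)\le\ell(x')\le\ell(x)+\delta$. We will charge each $u$ in the band to a held element of its tree that either is $u$ itself or has a companion.

Say that $x$ is *near the front* if it is unreturned and every unreturned element of its gate has $\ell\le\ell(x)+\delta$. The element $u$ is near the front. We start at $x=u$ and descend the tree, preserving this property.

If $x$ is in the fringe, we charge $x$. Otherwise $x$ is not formed, and it has an unreturned predecessor. This predecessor replaces a component $y$ by the preceding element $y'$. Since $x$ is near the front and $\ell$ is additive,

$$\ell(y)\le\ell(y')\le\ell(y)+\delta .$$

So $y$ has a companion. There are two cases.

1. *$y$ has been returned.* Then $y$ is held, because $x$ is not formed. We charge $y$.
2. *$y$ is unreturned.* Let $z$ be any unreturned element of the gate of $y$. Replacing $y$ by $z$ in $x$ gives an element that is unreturned, by (R). Since $x$ is near the front, $\ell(z)\le\ell(y)+\delta$. Hence $y$ is near the front, and we continue from $y$.

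An unreturned element of a leaf is in the fringe, so the descent ends with a charge.

We next ask when two instantiations can be charged to the same element. Say that $u$ is *crowded at $T$* if each of $V(u,T)$ and $V(u,\bar T)$ contains some $v$ with $|\ell(v)-\ell(u)|\le\delta$. For $x$ in the tree of $u$, let $T(x)$ be the set of tables that occur in the term of $x$. Call $u$ *lone* if it is crowded at none of these sets $T(x)$.

Suppose distinct members $u,u'$ of the band are charged to the same element $x$. Then $x$ is not an element of the output gate, so it has a companion $x'$. Substituting $x'$ for $x$ in the tree of $u$ gives a different output element, and therefore a different instantiation $v$. We have $v\in V(u,T(x))$ and $|\ell(v)-\ell(u)|\le\delta$.

Also, $u'$ contains the term of $x$, so $u'\in V(u,\overline{T(x)})$. Both $u$ and $u'$ lie in the band, so $|\ell(u')-\ell(u)|\le\delta$. Thus $u$ is not lone. It follows that lone instantiations are charged to distinct elements.

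**Lemma 2.** *For any tables, the peak memory of a list program is at least the number of lone instantiations in any band.*

### 3.3 RANDOM TABLES

Fix the program, and then draw every row of every table independently and uniformly from its probability simplex. The tree of an instantiation does not depend on this draw.

We first show that two given instantiations $u\ne v$ are rarely close. Take the first variable, in a topological order, on which they differ. They agree on its parents, so they select two different entries of one row of its table.

A uniform row is a normalized vector of independent exponential variables. The logarithm of the ratio of two of its entries is therefore logistic, with density at most $1/4$. The rest of $\ell(v)-\ell(u)$ comes from other tables and is independent of this ratio. Hence

$$\Pr\big[\,|\ell(v)-\ell(u)|\le\delta\,\big]\le\delta/2. \tag{1}$$

By Lemma 1 and (1), $u$ is crowded at a given $T$ with probability at most $b\delta/2$. The sets $T(x)$ in the tree of $u$ are nonempty, and any two are nested or disjoint. There are thus fewer than $2n$ distinct ones, however large the program is. With $\delta=1/(4nb)$ we get

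$$\Pr[u\text{ is not lone}]\le1/4. \tag{2}$$

We now show that few bands cover most instantiations. An entry $p$ of a uniform row of length $d$ has mean $1/d$. It also satisfies $\Pr[p\le a]=1-(1-a)^{d-1}\le da$ for $0<a<1$. Put $Z=\ln(dp)$. These two facts and Markov's inequality give $\Pr[|Z|>t]\le2e^{-t}$. Therefore

$$E[Z^2]\le\int_0^\infty4te^{-t}\,dt=4 .$$

So $\ell(u)$ is a sum of $n$ independent variables, each of variance at most $4$. By symmetry, its mean $m$ does not depend on $u$. Chebyshev's inequality gives

$$\Pr\big[\,|\ell(u)-m|>4\sqrt n\,\big]\le1/4. \tag{3}$$

By (2) and (3), the expected number of lone instantiations with $|\ell(u)-m|\le4\sqrt n$ is at least $K/2$. This range is covered by $\lceil8\sqrt n/\delta\rceil\le33n^{3/2}b$ bands. Applying Lemma 2 to the band with the most lone instantiations proves the first lower bound.

**Theorem 2.** *Fix any structure and any list program for it. If the rows of the tables are independent and uniformly distributed, the expected peak memory during a complete enumeration is at least*

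$$\frac{\mu}{66\,n^{3/2}}.$$

The same proof gives a worst-case bound for a user who stops after $k\le K$ outputs. Choose $d_i'\le d_i$ so that $K'=\prod_id_i'$ lies between $k/2$ and $k$. This is possible because raising one $d_i'$ by one at most doubles $K'$. Draw each row uniformly on the first $d_i'$ states, and give the other states probability zero.

The first $K'$ outputs are then the instantiations of the reduced structure, and no other instantiation is within $\delta$ of them. The count above applies with the parameters of the reduced structure, for which $\mu'\ge\sqrt{K'}$. Hence, for some tables, the memory reaches $\sqrt{k/2}\,/(66n^{3/2})$ before the $k$th output.

## 4 A LOWER BOUND FOR GENERIC ALGORITHMS

Theorem 2 leaves open whether an algorithm could compress its fringes, recompute them, or avoid lists altogether. We now show that, for fixed $n$ and logarithmic delay, this gains only logarithmic factors as long as the algorithm reasons by monotonicity.

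### 4.1 WHAT IS A GENERIC ALGORITHM?

A *valuation structure* [Schiex *et al.*, 1995] is a totally ordered commutative monoid in which $x\le y$ implies $xz\le yz$. Its identity $1$ is the largest element, and it has an absorbing smallest element $0$. Probabilities under multiplication are one example, and possibility degrees under $\min$ are another. We allow the tables to take any values in such a structure, with no normalization.

A *generic algorithm* enumerates in nonincreasing order of value over every valuation structure. It handles values only by loading entries or the constants $0,1$ into registers, and by copying, multiplying and comparing registers. The algorithm of Srinivas and Nayak is generic, and so is Figure 1.

Precomputation is free, as is all computation that does not touch values. The algorithm may depend arbitrarily on the network structure. It may also reread the tables, its random bits and the number of outputs so far without being charged for storing them. It cannot reread its outputs.

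The algorithm has *delay* $D$ if it makes at most $D$ comparisons per request. It has *memory* $S$ if everything else that it retains before each request is encoded in $S$ bits. A value register is charged

$$\kappa=n\lceil\log_2(N+1)\rceil+1$$

bits, which is enough to name either $0$ or a term of at most $n$ entries.

Our plan is to find many instantiations whose relative order is not constrained by monotonicity, and then to make the algorithm sort them.

### 4.2 FINDING ISOLATED INSTANTIATIONS

Give every entry an integer weight, and let $w(t)$ be the total weight of a term $t$. Call an instantiation $u$ *isolated* if there is no $T$ for which both $V(u,T)$ and $V(u,\bar T)$ contain an instantiation of weight $w(u)$.

Draw the weights independently and uniformly from $\{0,\dots,M-1\}$. Any $v\ne u$ contains an entry that $u$ does not, so $\Pr[w(v)=w(u)]\le1/M$. We bound the probability that $u$ is not isolated in two ways.

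1. There are $2^{n-1}$ pairs $\{T,\bar T\}$. By Lemma 1, the probability is at most $2^{n-1}b/M$. This equals $1/2$ for $M=2^nb$.
2. Let $Q=\prod_i(2d_i-1)$. By the second part of Lemma 1, at most $Q$ pairs $(v,v')$ belong to $V(u,T)\times V(u,\bar T)$ for some $T$. For such a pair, $w(v)-w(u)$ and $w(v')-w(u)$ depend on disjoint sets of tables and are independent. The probability is therefore at most $Q/M^2$. This is at most $1/2$ for $M=\lceil\sqrt{2Q}\,\rceil\le2\sqrt Q$.

For either value of $M$, some choice of weights isolates at least $K/2$ instantiations. At most $nM$ total weights occur. We may therefore fix weights, a number $s$, and a set $U$ of isolated instantiations of weight $s$, such that

$$W=|U|\ \ge\ \max\left(\frac{\mu}{n2^{n+1}},\ \frac{K}{4n\sqrt Q}\right). \tag{4}$$

### 4.3 HIDING A PERMUTATION

Let $\rho:U\to\{1,\dots,W\}$ be any bijection. Extend it by setting $\rho=W+1$ on all other instantiations of weight $s$. We construct a valuation structure that ranks instantiations by increasing weight and ranks those of weight $s$ by $\rho$.

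Number the states of each variable by integers. To each term $t$ assign an integer vector $\phi(t)$ with the following coordinates, in this order:

- the number of entries of $t$;
- the weight $w(t)$;
- for each table, the number of entries of $t$ from that table;
- for each arc $X_i\to X_j$, the sum of the states of $X_i$ in the entries of $t$ from table $i$, minus the corresponding sum for table $j$.

Then $\phi(tt')=\phi(t)+\phi(t')$. Put $\phi^*=(n,s,1,\dots,1,0,\dots,0)$. A term has $\phi(t)=\phi^*$ exactly when it is an instantiation of weight $s$. Indeed, the table coordinates require one entry per table, and the arc coordinates then require these entries to agree.

Call $z$ a *completion* of $t$ if $\phi(tz)=\phi^*$. Terms with equal $\phi$ have the same completions. Write $t\succeq t'$ if either

- $\phi(t)$ is lexicographically smaller than $\phi(t')$; or
- $\phi(t)=\phi(t')$, and $\rho(tz)\le\rho(t'z)$ for every completion $z$.

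This relation is reflexive and transitive. It also satisfies $t\succeq t'\Rightarrow ty\succeq t'y$. In the first case this follows from the additivity of $\phi$. In the second it holds because $yz$ completes $t$ whenever $z$ completes $ty$.

The point of isolation is that it makes $\succeq$ total. Let $t\ne t'$ have equal $\phi$. If they have no completion, they are equivalent. If they have exactly one completion $z$, their order is decided by $\rho(tz)$ and $\rho(t'z)$.

Suppose they have at least two completions. Let $z$ be any one of them, let $z'$ be another, and let $T$ be the set of tables occurring in $t$. The instantiations $tz$, $t'z$ and $tz'$ all have weight $s$, and

$$t'z\in V(tz,T),\qquad tz'\in V(tz,\bar T).$$

So $tz$ is not isolated. By symmetry, neither is $t'z$. Hence $\rho(tz)=\rho(t'z)=W+1$ for every completion $z$, and $t$ and $t'$ are equivalent.

Now identify equivalent terms. Also identify all terms of more than $n$ entries with a single element $0$. This is consistent, since these terms lie below all others and multiplying one by any term gives another. The result is a valuation structure whose identity and largest element is the empty term. Give each entry its own class as its value. We have proved the following.

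**Lemma 3.** *For every bijection $\rho$ there are a valuation structure and tables for which any sorted enumeration begins with the instantiations of weight less than $s$ and continues with $\rho^{-1}(1),\dots,\rho^{-1}(W)$. Each value can be represented by $0$ or by a term of at most $n$ entries. On these representations, multiplication needs no knowledge of $\rho$, and a comparison needs at most two evaluations of $\rho$.*

### 4.4 COUNTING THE COMPARISONS

Suppose that on every input, with probability at least $1/2$, a generic algorithm is correct and stays within memory $S$ and delay $D$. Choose $\rho$ uniformly. By averaging, we can fix the random bits so that the algorithm succeeds for at least half of all $\rho$.

Let $r=S+2$ and $q=r(2D+1)$, and assume that $q\le W/2$. The number of instantiations of weight less than $s$ does not depend on $\rho$. After that many outputs, a successful run is in one of at most $2^S$ configurations, with registers represented as in Lemma 3.

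Fix one such configuration, independently of $\rho$. Simulate the next $r$ requests from it, abandoning the run if it exceeds its bounds. Also evaluate $\rho$ on each output that lies in $U$. The simulation queries $\rho$ at no more than $q$ points of $U$, and we pad it to exactly $q$ distinct points.

Each new answer is uniform among the unused values, so the answers form a uniformly random $q$-subset of $\{1,\dots,W\}$. If the outputs are correct, this subset contains $1,\dots,r$. That event has probability

$$\prod_{i=0}^{r-1}\frac{q-i}{W-i}\le\left(\frac qW\right)^r\le2^{-r}.$$

A union bound over the configurations shows that the algorithm succeeds with probability at most $2^{S-r}=1/4$. This is a contradiction, so

$$(S+2)(2D+1)>W/2. \tag{5}$$

Combining (4) and (5) gives the second lower bound.

**Theorem 3.** *Fix any network structure. Suppose that on every input, with probability at least $1/2$, a generic algorithm enumerates correctly with memory $S$ and worst-case delay $D$. Then*

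$$(S+2)(2D+1)>\max\left(\frac{\mu}{n2^{n+2}},\ \frac1{8n}\prod_{i=1}^n\frac{d_i}{\sqrt{2d_i-1}}\right).$$

For fixed $n$ and delay $O(\log K)$, the first bound requires $\Omega(\mu/\log K)$ bits, while Figure 1 uses $O(\mu\log K)$ bits.

The second bound is the useful one for small domains. For $n$ independent binary variables it equals $(2/\sqrt3)^n/(8n)$. So even in this case, no generic algorithm has both polynomial delay and polynomial memory.

## 5 MEMORY FOR SINGLY CONNECTED NETWORKS

In this section and the next, all variables have $d\ge2$ states unless they are observed. Then $\mu=d^{\,n-\beta}$, where $\beta$ is the largest value of $\min(|A|,|B|)$ over all splits.

### 5.1 INDEPENDENT LISTS AND CHAINS

With no arcs, $\beta=\lfloor n/2\rfloor$ and $\mu=d^{\lceil n/2\rceil}$. In a chain, one variable is necessary and sufficient to separate two nonempty sides, so $\mu=d^{\lfloor n/2\rfloor+1}$.

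The network with no arcs is exactly the problem solved by $\otimes_z(L_1,\dots,L_n)$. Give state $x\in\{0,\dots,d-1\}$ probability proportional to $2^{-x}$. When all tuples with sum less than $s$ have been returned, the fringe consists of all tuples with sum $s$. For some $s$ there are at least $d^{n-1}/n$ of these. For fixed $n\ge4$, this exceeds $\mu$ by a factor $\Omega(d)$.

For $n=3$ the fringe never exceeds $d^2=\mu$, since no two of its elements agree in their first two coordinates. The generic lower bound holds here even when the three lists are supplied already sorted. Give state $x$ weight $x$, so that the order of each list is known in advance. One of $T$ and $\bar T$ has at most one table, so every instantiation is isolated. Taking $s=d-1$ gives $W=d(d+1)/2$ in (5).

Thus, in both models, the fringe is optimal for three lists, up to logarithmic factors at logarithmic delay. It is not optimal for four or more.

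### 5.2 TREES

These examples might suggest that $\sqrt K$ times a polynomial in $N$ suffices for every singly connected network. We show that it does not.

Take a complete ternary tree of height $h$, with arcs directed away from the root. It has $n=1+3+\dots+3^h$ nodes. Choose an optimal split, and move any surplus variables into $C$ so that $|A|=|B|$. Put $c=|C|$.

Every edge leaving $A$ ends in $C$, so there are at most $4c$ such edges. The indicator function of $A$ is a signed sum of indicators of full subtrees: one for each of these edges, and possibly one for the root. Each full subtree has $(3^j-1)/2$ nodes for some $j$. Hence $n=2|A|+c$ is a signed sum of at most $2(4c+1)+c=9c+2$ powers of three.

Write integers in base three with digits $-1,0,1$. Adding $\pm3^j$ increases the number of nonzero digits by at most one, because a carry passes only through digits that are already nonzero. The number $n$ has $h+1$ nonzero digits. Therefore $c\ge(h-1)/9$, and

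$$\mu=d^{(n+c)/2}\ge\sqrt K\;d^{(h-1)/18}.$$

Here $N\le nd^2$. Fixing a large $h$ and letting $d$ grow in Theorems 2 and 3 gives the following.

**Corollary 4.** *There is no constant $a$ such that every tree structure has a list program with worst-case memory $O(\sqrt K\,N^a)$. Nor is there a constant $a$ such that every tree structure has a generic algorithm with that memory and delay $O(N^a)$.*

The next section shows that the logarithmic excess in the exponent is the largest possible for trees.

## 6 CUTSETS, EXPANDERS AND EVIDENCE

Suppose that deleting the arcs out of a cutset of $j$ variables leaves a singly connected network with at most $p$ parents per node. The case $j=0$ covers singly connected networks. The deletion does not change the moral graph among the variables outside the cutset.

Let $R$ be any set of these variables. The remaining forest has a node whose removal leaves at most $|R|/2$ members of $R$ in each component. Remove the family of that node from $R$. This removes at most $p+1$ variables and breaks the moral graph on $R$ into pieces of size at most $|R|/2$.

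Start with all $n-j$ variables outside the cutset. Order them by listing the pieces one after another, each ordered recursively, followed by the removed variables. A prefix of this order cuts at most one piece at each level of the recursion. It therefore has at most $f=(p+1)(1+\log_2n)$ neighbors later in the order.

Let $A$ be the prefix of length $\lfloor(n-j)/2\rfloor$. Let $C$ consist of its later neighbors and the cutset. This split shows that $\beta\ge(n-j)/2-f$, so

$$\mu\le\sqrt{K\,d^{\,j}}\;\,d^{(p+1)(1+\log_2n)}.$$

Thus, relative to $\sqrt K$, the number $d^{\,j}$ of cutset states enters only through its square root. This dependence is attained. If the cutset variables are mutually adjacent and are parents of all the others, every split with two nonempty sides puts them in $C$. Then $\beta=\lfloor(n-j)/2\rfloor$.

Bounded degree alone permits very little saving. Take a $\Delta$-regular graph whose nontrivial eigenvalues have absolute value at most $2\sqrt\Delta$. Infinite families exist for arbitrarily large $\Delta$ [Lubotzky *et al.*, 1988]. Orient the graph acyclically. By the expander mixing lemma, two sets with no edge between them satisfy $\Delta|A||B|/n\le2\sqrt{\Delta|A||B|}$. Hence $\beta\le2n/\sqrt\Delta$ and $\mu\ge K^{1-2/\sqrt\Delta}$.

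Finally, Srinivas and Nayak handle evidence by deleting the unobserved states of each observed variable. In our notation this sets $d_i=1$, which all three theorems allow. Theorems 1 and 3 do not use normalization, and in Theorem 2 the table of an observed variable is constant. The bounds therefore hold with $\mu$ computed after the deletion.

## 7 RELATED WORK

Ranked enumeration has been developed through partitioning of the solution space [Lawler, 1972; Nilsson, 1998], through shortest paths [Eppstein, 1998], and through lazy products [Srinivas and Nayak, 1996; Huang and Chiang, 2005]. The closest recent work concerns monotone rankings of query answers. [Deep and Koutris, 2021] obtain logarithmic delay and point out that their enumeration space can grow to the size of the entire output. Their lower bounds concern delay and preprocessing. [Tziavelis *et al.*, 2022] obtain memory $O(N+k)$ for fixed free-connex queries and all subset-monotone rankings, which include the rankings of Section 4. [Amarilli *et al.*, 2024] obtain logarithmic delay on deterministic decomposable circuits with a fixed number of variables. Such circuits are essentially our list programs. We know of no published memory lower bound in these settings that exceeds the size of the tables.

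Theorem 1 is a direct combination of conditioning [Pearl, 1988] with the method of [Schroeppel and Shamir, 1981]. Our contribution is the pair of lower bounds showing that this combination is close to optimal for every structure. In particular, Theorem 2 shows that the $2^{n/2}$ memory of Schroeppel and Shamir for listing all subset sums in order is optimal among fixed list programs, up to a polynomial in $n$.

Several ingredients of the proofs have earlier sources. Exchanging subtrees at a gate is the rectangle argument of knowledge compilation [Bova *et al.*, 2016]. There it bounds the size of a circuit, whereas here it bounds the state of a running circuit that may be small. The union bound in Section 4.4 follows the time-space tradeoffs for sorting of [Borodin *et al.*, 1981] and [Borodin and Cook, 1982]. Lemma 3 is what allows that argument to be applied to far more items than the tables contain.

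Ordering terms by their completions adapts the syntactic ordered monoid [Pin, 1995]. The count that gives $(2/\sqrt3)^n$ parallels the construction of acute sets in [Erdős and Füredi, 1983]. The ternary tree, recursive separator and expander arguments are standard in the study of graph bisection.

## 8 CONCLUSION

We have shown that the memory of ranked enumeration is governed by the parameter $\mu$ in two models. For fixed list programs, the bound is tight within $O(n^{3/2})$ and already holds on random probability tables. For generic algorithms with logarithmic worst-case delay, it is tight up to logarithmic factors when the number of variables is fixed.

Three questions remain. First, for $n$ independent binary variables and polynomial delay, the memory of generic algorithms lies between $(2/\sqrt3)^n$ and $2^{n/2}$, up to polynomial factors. We have not closed this gap. Second, Theorem 3 forces one expensive stretch of outputs, so it does not settle the memory needed for small *average* delay.

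Third, the valuation structures of Section 4 need not be cancellative, so an algorithm that is not a list program and exploits real arithmetic might do better. A superpolynomial bound for all such algorithms would need a complexity assumption. If P = NP, then for rational tables the successor of an instantiation, with ties broken lexicographically, can be computed in polynomial time.
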